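# Exact minimax posterior concentration of Bayesian tree ensembles for the high-dimensional functional ANOVA model

Claude

*Autonomous unpublished manuscript*

**Abstract.** ANOVA-BART, due to Park, Kong and Kim, is a Bayesian tree ensemble for the functional ANOVA model. Its posterior is known to concentrate at the rate $n^{-\alpha/(2\alpha+d)}(\log n)^{1/2}$ when the number $p$ of covariates is fixed and the components have order at most $d$ and smoothness $\alpha\le1$. We propose Sparse ANOVA-BART and prove that, with $K$ components, its squared rate is
$$Kn^{-2\alpha/(2\alpha+d)}+K\log p/n .$$
This is the minimax rate, with no extra logarithmic factor. It is attained adaptively for every $\alpha>0$, and $p$ may be exponentially large. For bounded $K$ the distribution of the covariates is arbitrary, and $K$ may diverge under a bound on their dependence. We also determine the exact rate of the original prior. For fixed $p$ it is $(\log n/n)^{\alpha/(2\alpha+d)}$ when $\alpha<d$ and $n^{-1/3}(\log n)^{(d+1)/6}$ when $\alpha>d$. When $\log p$ is a power of $n$, the original prior loses a power of $n$. Thus a change of prior is necessary for minimax optimality.

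## 1 Introduction

Bayesian Additive Regression Trees (BART, Chipman et al., 2010) are supported by a large asymptotic theory. Posterior concentration rates are available for Hölder and additive functions (Ročková and Saha, 2019; Ročková and van der Pas, 2020), for higher smoothness with soft splits (Linero and Yang, 2018), and for anisotropic functions (Jeong and Ročková, 2023; Heo and Jeong, 2026). All these rates exceed the minimax rate by a power of $\log n$.

Park, Kong and Kim (2025) introduced ANOVA-BART, in which every tree belongs to one component of the functional ANOVA model. Their main theorem gives the rate $n^{-\alpha/(2\alpha+d)}(\log n)^{1/2}$ for components of order at most $d$. It requires $\alpha\le 1$, a fixed number $p$ of covariates, and a design density bounded above and below. They leave diverging $p$ as an open problem and suggest that a prior which is sparse over components will be needed.

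This paper solves that problem and removes the logarithmic loss. We construct a prior, called Sparse ANOVA-BART, whose posterior attains the minimax rate up to a constant that does not depend on $n$, $p$ or the number of components. The prior is not told which components are present, nor their orders or smoothness.

The obstacle is that an ANOVA-BART tree carries one parameter but costs about $\log(np)$ in log prior mass. It must specify its component, its split values and, to high precision, its height. We reduce the average cost per parameter to a constant in three ways. A component is selected only once, many splits are placed in one tree, and the heights of a tree share a random scale. The key fact is that the linear map from heights to the local coefficients of the fitted function has determinant $\pm1$, whatever the design.

We then show that these losses are real for the original prior, by proving matching upper and lower bounds on its rate. For smooth functions the answer comes from Roth's theorems on discrepancy. For example, on the centered Friedman test function the exact rate of ANOVA-BART is $n^{-1/3}(\log n)^{1/2}$, whereas the earlier guarantee was $n^{-1/4}(\log n)^{1/2}$.

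Section 2 recalls the model and ANOVA-BART. Section 3 defines the new prior. Section 4 states the theorems and compares them with earlier work, and Section 5 concludes. All proofs are in the Supplementary Material.

## 2 Preliminaries

We observe $n$ independent copies $(\mathbf X_i,Y_i)$ of $(\mathbf X,Y)$, where $\mathbf X\sim\mathbb P_{\mathbf X}$ takes values in $[0,1]^p$. Given $\mathbf X=\mathbf x$, the response has density
$$\exp\{f_0(\mathbf x)y-A(f_0(\mathbf x))\}$$
with respect to a fixed measure. As in the main theorem of Park et al. (2025), the dispersion parameter is one.

### 2.1 Notation

Let $[p]=\{1,\dots,p\}$ and let $\mu_n$ be the empirical distribution of the covariates. The marginals of $\mathbb P_{\mathbf X}$ and $\mu_n$ are $\mathbb P_j$ and $\mu_{n,j}$, and the products of the marginals are $\mathbb P^{\rm ind}$ and $\mu_n^{\rm ind}$. The operators $E_j$ and $\hat E_j$ integrate out $x_j$ under $\mathbb P_j$ and $\mu_{n,j}$.

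We write $\|\cdot\|_{2,n}$, $\|\cdot\|_{2,\mathbb P_{\mathbf X}}$ and $\|\cdot\|_2$ for the $L^2$ norms under $\mu_n$, $\mathbb P_{\mathbf X}$ and Lebesgue measure. Expectation under the true model is $\mathbb E$.

For $\alpha>0$ put $\underline\alpha=\lceil\alpha\rceil-1$. The ball $\mathcal H^\alpha_F$ consists of the functions whose partial derivatives of order at most $\underline\alpha$ are bounded by $F$, and whose derivatives of order $\underline\alpha$ are $(\alpha-\underline\alpha)$-Hölder with constant $F$.

For a prior $\pi$ and $\xi\in(0,\infty]$, let $\hat\pi$ be the posterior under the restriction of $\pi$ to $\{\|f\|_\infty\le\xi\}$. The value $\xi=\infty$ means no truncation. Posterior expectations are written $\hat\pi[\cdot]$.

### 2.2 Functional ANOVA model

A function $h$ of $\mathbf x_S=(x_j,j\in S)$ is *$\mathbb P_{\mathbf X}$-identifiable* if $E_jh=0$ for all $j\in S$. It is *$\mu_n$-identifiable* if $\hat E_jh=0$ for all $j\in S$. The true function is
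$$f_0(\mathbf x)=\sum_{S\in\mathbb S}f_{0,S}(\mathbf x_S),$$
where $\mathbb S$ is a family of $K\ge1$ nonempty subsets of $[p]$ and each $f_{0,S}$ is $\mathbb P_{\mathbf X}$-identifiable. The sets may overlap arbitrarily. We put $f_{0,S}=0$ for $S\notin\mathbb S$.

### 2.3 ANOVA-BART

The prior of Park et al. (2025) is the law of a sum of binary-product trees,
$$f(\mathbf x)=\sum_{t=1}^T\beta_t\prod_{j\in S_t}\frac{\mathbb I(x_j\le s_{t,j})-\mu_{n,j}[0,s_{t,j}]}{1-\mu_{n,j}[0,s_{t,j}]}. \tag{1}$$
Here $\pi\{T=t\}\propto n^{-C_*t}$ for $0\le t\le T_{\max}$, and the trees are independent.

The order $|S_t|$ equals $d\in[p]$ with probability
$$\omega_d\propto(1-p_{\rm split}(d))\prod_{l<d}p_{\rm split}(l),\qquad p_{\rm split}(l)=\alpha_{\rm split}(1+l)^{-\gamma_{\rm split}}.$$
Given its size, $S_t$ is uniform. Each $s_{t,j}$ is uniform on the set $\mathcal A_j$ of midpoints between consecutive observed values of covariate $j$, and $\beta_t\sim N(0,\sigma_\beta^2)$. The hyperparameters $\alpha_{\rm split}\in(0,1)$ and $C_*,\gamma_{\rm split},\sigma_\beta>0$ are fixed.

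## 3 Sparse ANOVA-BART

We write $f=\sum_{S\subseteq[p]}f_S$, where $f_S$ is a sum of $T_S\ge0$ trees, each of them $\mu_n$-identifiable.

### 3.1 Choice of trees: identifiable multinary-product trees

Fix integers $l\ge1$ and $q\ge0$. Let $B_1,\dots,B_{2^l+q}$ be the usual B-splines of degree $q$ on $[0,1]$ with simple interior knots $k2^{-l}$. They are nonnegative and sum to one. We call
$$\Gamma_k=B_1+\dots+B_k,\qquad 1\le k<2^l+q,$$
a *split function*. For $q=0$ it is the hard split $\mathbb I(x\le k2^{-l})$. For $q\ge1$ it falls from one to zero over a short interval, so it is a soft split in the spirit of Linero and Yang (2018).

A *shape* $\mathcal P$ on $S$ specifies, for each $j\in S$, a level $l_j$, a degree $q_j$ and a nonempty set of splits $\mathcal K_j\subseteq[2^{l_j}+q_j-1]$. The tree with this shape and heights $\boldsymbol\beta$ is
$$\mathbb T(\mathbf x:S,\mathcal P,\boldsymbol\beta)=\sum_{\mathbf k\in\prod_j\mathcal K_j}\beta_{\mathbf k}\prod_{j\in S}\Big\{\Gamma_{k_j}(x_j)-\int\Gamma_{k_j}\,d\mu_{n,j}\Big\}. \tag{2}$$
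For $S=\emptyset$ there is one shape, and the tree is a constant.

With one hard split per covariate, (2) is a binary-product tree. With several hard splits, it is one of the multinary-product trees that Park et al. (2025) use as a device in their proofs.

### 3.2 Prior distribution

**Prior for the structure.** The size of a shape is its number of leaves plus a description length for its splits:
$$c(\mathcal P)=\prod_{j\in S}(|\mathcal K_j|+1)+\sum_{j\in S}\Big\{2(l_j+q_j)+\log\binom{2^{l_j}+q_j-1}{|\mathcal K_j|}\Big\}.$$
A structure $m$ consists of the numbers $T_S$ and the ordered lists of shapes $\mathcal P_{S,1},\dots,\mathcal P_{S,T_S}$. For any fixed $C_*>0$ we set
$$\pi\{m\}\propto e^{-(1+C_*)w(m)},\qquad w(m)=\sum_{S:\,T_S\ge1}\Big\{|S|\log p+\sum_{t=1}^{T_S}c(\mathcal P_{S,t})\Big\}. \tag{3}$$
This prior is proper by (A.4) below. The components are independent, and an active component has a geometric number of independent trees.

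**Prior for the heights.** Each tree has its own standard half-Cauchy scale $\tau$. Given $\tau$, its heights are independent $N(0,\tau^2)$ variables.

The *hard version* of the prior allows only $q_j=0$, so that all its trees are piecewise constant.

Weights like (3) are classical in model selection (Barron et al., 1999; Gao et al., 2020). Gao and Zhou (2016) used random scales on blocks of coefficients to remove logarithmic factors for series priors.

## 4 Posterior concentration rate

Fix constants $\eta\in(0,1)$, $F$, $C_A$ and $d_{\max}$. The priors do not use them. We consider the following conditions.

- **(R.1)** For every $S\in\mathbb S$, we have $|S|\le d_{\max}$ and $f_{0,S}\in\mathcal H_F^{\alpha_S}$ with $\eta\le\alpha_S\le1/\eta$.
- **(R.2)** $\|f_0\|_\infty\le(1-\eta)\xi$, and $1/C_A\le\ddot A\le C_A$ on $[-\xi,\xi]$.
- **(R.3)** $\mathbb P_{\mathbf X}$ has a density $p_{\mathbf X}$ bounded away from zero and infinity.

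Gaussian regression satisfies (R.2) with $\xi=\infty$. In logistic and Poisson regression the bound on $\ddot A$ holds for every finite $\xi$. Our main theorem does not need (R.3).

### 4.1 Rate of Sparse ANOVA-BART

Let $\kappa\ge1$ be the smallest number such that
$$\Big\|\sum_{S\in\mathbb S}h_S\Big\|_{2,\mathbb P_{\mathbf X}}^2\le\kappa\sum_{S\in\mathbb S}\|h_S\|_\infty^2$$
for all bounded $\mathbb P_{\mathbf X}$-identifiable functions $h_S$. Every design has $\kappa\le K$. Since the $h_S$ are orthogonal under $\mathbb P^{\rm ind}$, we also have $\kappa\le\sup d\mathbb P_{\mathbf X}/d\mathbb P^{\rm ind}$ when this density exists. In particular, $\kappa=1$ for independent covariates. Define
$$r_{n,S}=n^{-\alpha_S/(2\alpha_S+|S|)},\qquad \epsilon_n^2=\kappa\sum_{S\in\mathbb S}r_{n,S}^2+\frac{K\log p}{n}.$$

**Theorem 4.1 (Posterior concentration rate of Sparse ANOVA-BART).** *Assume (R.1) and (R.2). There is a constant $C$, depending only on $(\eta,F,C_A,d_{\max},C_*)$, such that for all $n$, $p$, $K$ and $\mathbb P_{\mathbf X}$,*
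$$\mathbb E\,\hat\pi\big[\|f-f_0\|_{2,n}^2\big]\le C\epsilon_n^2,$$
*provided that $C\sum_{S\in\mathbb S}r_{n,S}\le\xi$. If $\xi<\infty$, we also have*
$$\mathbb E\,\hat\pi\big[\|f-f_0\|^2_{2,\mathbb P_{\mathbf X}}\big]\le C(1+\xi^2)\epsilon_n^2.$$
*Both bounds hold for the hard version if $\alpha_S\le\max\{1,|S|-\eta\}$ for all $S\in\mathbb S$.*

The proviso on $\xi$ is void when $\xi=\infty$, and it holds for large $n$ when $K$ is bounded. By Markov's inequality, $\hat\pi\{\|f-f_0\|_{2,n}>B_n\epsilon_n\}\to0$ in probability for every $B_n\to\infty$. By Jensen's inequality, the posterior mean obeys the same risk bounds.

In the setting of Park et al. (2025), the hard version therefore has the rate $n^{-\alpha/(2\alpha+d_{\max})}$. The next theorem shows that neither term of $\epsilon_n^2$ can be reduced. Lower bounds of this form in the population norm are due to Raskutti et al. (2012) and Yang and Tokdar (2015). We include a proof for our class that also covers the empirical norm.

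**Theorem 4.2 (Minimax lower bound).** *Consider Gaussian regression with uniform $\mathbb P_{\mathbf X}$. Fix $\alpha$, $d$ and $F$, let $1\le K\le\binom pd$, and suppose that*
$$\epsilon_n^2=Kn^{-2\alpha/(2\alpha+d)}+K\log p/n\to0.$$
*There is $c>0$ such that, for large $n$,*
$$\inf_{\hat f}\sup_{f_0}\mathbb E\|\hat f-f_0\|_{2,n}^2\ge c\,\epsilon_n^2.$$
*The supremum is over all $f_0$ with at most $K$ components, each of order $d$ and in $\mathcal H^\alpha_F$. The same bound holds for $\|\cdot\|_{2,\mathbb P_{\mathbf X}}$. For bounded $K$ it holds in every family satisfying (R.2).*

### 4.2 Exact rate of ANOVA-BART

We now return to the original prior (1). Define
$$\bar r_n(\alpha,d)=\begin{cases}(\log n/n)^{\alpha/(2\alpha+d)},&\alpha<d\ \text{ or }\ \alpha=d=1,\\[2pt] n^{-1/3}(\log n)^{(d+1)/6},&\alpha>d,\end{cases}$$
and put $\bar\epsilon_n=\max_{S\in\mathbb S}\bar r_n(\alpha_S,|S|)$ and $k_n=n\bar\epsilon_n^2/\log n$.

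**Theorem 4.3 (Exact rate of ANOVA-BART).** *Fix $p$, $\xi$, $\mathbb P_{\mathbf X}$, $\mathbb S$ and the exponents, with $\alpha_S\ne|S|$ whenever $|S|\ge2$. Assume (R.1), (R.2) and $T_{\max}/k_n\to\infty$.*

*(i) If $\mathbb P_{\mathbf X}$ has a bounded density, then $\mathbb E\,\hat\pi[\|f-f_0\|_{2,n}^2]=O(\bar\epsilon_n^2)$, uniformly in $f_0$.*

*(ii) If (R.3) holds and $\xi<\infty$, there is a sequence of such functions $f_0$ for which*
$$\hat\pi\{\|f-f_0\|_{2,n}\le b_n\bar\epsilon_n\}\to0\quad\text{in probability for every }b_n\to0.$$
*If $\alpha_S>|S|$ for all $S\in\mathbb S$, this holds for every fixed $f_0$ with a nonzero component of the largest order in $\mathbb S$.*

The condition on $T_{\max}$ only says that enough trees are allowed, and $T_{\max}=n$ always satisfies it. In high dimensions the loss is larger.

**Theorem 4.4 (ANOVA-BART with diverging $p$).** *Fix $\alpha$, $d$, $F$ and $\xi$, and assume the bound on $\ddot A$ in (R.2). Let $\mathbb P_{\mathbf X}$ be uniform, $p\ge d$ and $\log p=o(n)$. There are $c>0$ and functions $f_0=f_{0,n}$, each with a single component of order $d$ in $\mathcal H_F^\alpha$, such that for any $T_{\max}$,*
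$$\hat\pi\Big\{\|f-f_0\|_{2,\mathbb P_{\mathbf X}}\le c\Big(\frac{\log(np)}{n}\Big)^{\alpha/(2\alpha+d)}\Big\}\to0\quad\text{in probability}.$$

For one Lipschitz main effect and $\log p\asymp n^{1/3}$, the worst-case rate of ANOVA-BART is thus no better than $n^{-2/9}$. The hard version of Sparse ANOVA-BART attains $n^{-1/3}$.

### 4.3 Comparison with other Bayesian ensemble models

The closest result to Theorem 4.1 is Theorem 4.1 of Yang and Tokdar (2015), on additive Gaussian processes. It loses a power of $\log n$ that increases with a prespecified bound on the interaction order. It also assumes a bounded design density, and each covariate may enter only a bounded number of components. Suzuki (2012) proves PAC-Bayesian risk bounds for sparse additive models in which the covariates are divided into groups in advance.

For tree ensembles, the high-dimensional rates of Ročková and van der Pas (2020), Linero and Yang (2018), Jeong and Ročková (2023) and Ghosh et al. (2025) all contain logarithmic losses. To our knowledge, Theorem 4.1 is the first posterior concentration result for sparse interaction models that has none. Several of these papers treat anisotropy or unknown variance, which we do not.

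Heo and Jeong (2026) prove a lower bound $(\log n/n)^{\alpha/(2\alpha+p)}$ for BART with a fixed number of trees, $\alpha<1$ and a lattice design. Like them, we combine a posterior bound on the size of the ensemble with a lower bound on approximation error.

Rates $n^{-1/3}$ up to logarithms are known for frequentist estimators built from products of step functions (Fang et al., 2021; McCartan and Huang, 2026). Theorem 4.3 identifies the exact logarithmic power for the ANOVA-BART posterior.

Our rates also pass to the individual components. This sharpens Theorem 5.2 of Park et al. (2025).

**Theorem 4.5 (Rate of each component).** *Fix $p$ and $\xi<\infty$, and assume (R.1)–(R.3). For $S\subseteq[p]$, let $f_S$ be the sum of the trees on $S$. Under Sparse ANOVA-BART, with the same restriction as in Theorem 4.1 for the hard version,*
$$\mathbb E\,\hat\pi\big[\|f_S-f_{0,S}\|_{2,n}^2\big]=O(\epsilon_n^2).$$
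*Under ANOVA-BART and the assumptions of Theorem 4.3, the same quantity is $O(\bar\epsilon_n^2)$.*

## 5 Conclusion

An ensemble of identifiable trees can attain the exact minimax rate in the sparse functional ANOVA model, with exponentially many covariates and a growing number of components. The original ANOVA-BART prior cannot.

Three questions remain. We have not determined the logarithmic factor of the original prior at $\alpha=d\ge2$, where Theorem 4.3 gives only $n^{-1/3+\delta}$ for every $\delta>0$. Our constants depend on $d_{\max}$, so diverging interaction orders are not covered. Finally, we have not studied posterior computation for the new prior.

---

# Supplementary Material

## A Proof of Theorem 4.1

### A.1 Additional notation

The constants $c,C>0$ may change from line to line. In this section they depend only on the parameters listed in the statement being proved. For vectors in $\mathbb R^n$, $|\cdot|_2$ and $|\cdot|_\infty$ are the usual norms.

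The dyadic intervals of level $l$ are $[0,2^{-l}]$ and $(k2^{-l},(k+1)2^{-l}]$ for $1\le k<2^l$. For $\mathbf l\in\mathbb N^S$ let $|\mathbf l|=\sum_jl_j$. Let $\mathcal G_{\mathbf l,q}$ be the tensor product of the spline spaces of degree $q$ and levels $l_j$.

We use the fact that the unit ball of any $D$-dimensional normed space has a $\delta$-net of at most $(1+2/\delta)^D$ points.

### A.2 Overall strategy

The following lemma reduces the problem to constructing one distribution $\nu$ on the parameters. It combines the variational bound on the marginal likelihood (Zhang, 2006) with a model selection argument. See Han (2021) for related inequalities.

**Lemma A.1.** *Condition on the design and assume (R.2). Let the parameter of a prior $\pi$ include a structure $m$ from a countable set. Suppose that, given $m$, the vector $(f(\mathbf X_i))_{i\le n}$ lies in a fixed linear space of dimension at most $w(m)$, and that*
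$$\sum_me^{-w(m)}\le K_0,\qquad\int e^{a_0w(m)}d\pi\le K_0$$
*for some $a_0,K_0>0$. Then, for every distribution $\nu$ supported on $\{\|f\|_\infty\le\xi\}$,*
$$\mathbb E\,\hat\pi\big[n\|f-f_0\|_{2,n}^2+w(m)\big]\le C\Big\{1+{\rm KL}(\nu,\pi)+n\int\|f-f_0\|_{2,n}^2\,d\nu\Big\},$$
*where $C$ depends only on $(a_0,K_0,C_A,\eta)$.*

*Proof.* Assume that the right side is finite. Put $h=((f-f_0)(\mathbf X_i))_{i\le n}$ and $\varepsilon_i=Y_i-\dot A(f_0(\mathbf X_i))$. Let $\ell(f)$ be the log-likelihood ratio of $f$ against $f_0$. When $\|f\|_\infty\le\xi$, Taylor's formula gives
$$\frac{|h|_2^2}{2C_A}\le\langle\varepsilon,h\rangle-\ell(f)\le\frac{C_A|h|_2^2}{2}. \tag{A.1}$$
Let $Z=\int_{\|f\|_\infty\le\xi}e^\ell d\pi$. By Jensen's inequality,
$$-\log Z\le U:={\rm KL}(\nu,\pi)-\int\ell\,d\nu .$$
By (A.1), $\mathbb EU\le{\rm KL}(\nu,\pi)+\frac{C_A}{2}\int|h|_2^2\,d\nu$.

*Size of the structure.* We have
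$$a_0\hat\pi[w]\le\log\hat\pi[e^{a_0w}]\le U+\log\int_{\|f\|_\infty\le\xi}e^{a_0w+\ell}\,d\pi .$$
Since $\mathbb Ee^{\ell(f)}=1$, another application of Jensen's inequality gives
$$a_0\,\mathbb E\,\hat\pi[w]\le\mathbb EU+\log K_0. \tag{A.2}$$

*The noise term.* Given $m$, the vector $h$ lies in a space $V$ of dimension at most $w(m)+1$. For $t\ge0$ put $u^2=3w(m)+2+t$ and
$$\mathcal B=\{h\in V:|h|_2\le u,\ |h|_\infty\le2\xi\}.$$
This is the unit ball of a norm. It has a $1/2$-net $\mathcal N\subset\mathcal B$ of at most $5^{w(m)+1}$ points, and $\sup_{\mathcal B}\langle\varepsilon,h\rangle\le2\max_{\mathcal N}\langle\varepsilon,h\rangle$.

Let $\lambda=\eta/2$. For $h\in\mathcal B$ we have $|f_0(\mathbf X_i)+\lambda h_i|\le\xi$, so
$$\mathbb Ee^{\lambda\langle\varepsilon,h\rangle}\le e^{C_A\lambda^2u^2/2}.$$
Hence $\sup_{\mathcal B}\langle\varepsilon,h\rangle\le(C_A\lambda+2/\lambda)u^2$, except with probability at most $5^{w(m)+1}e^{-u^2}\le e^{-w(m)-t}$. On this event, rescaling shows that every $h\in V$ with $|h|_\infty\le2\xi$ satisfies
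$$\langle\varepsilon,h\rangle\le Cu\max(u,|h|_2)\le\frac{|h|_2^2}{4C_A}+C\{1+w(m)+t\}. \tag{A.3}$$
Let $R$ be the least integer $t\ge0$ for which (A.3) holds for all $m$. Then $\mathbb P(R>t)\le K_0e^{-t}$, so $\mathbb ER\le2K_0$.

*Conclusion.* On the support of $\hat\pi$, (A.1) and (A.3) give
$$-\ell(f)\ge\frac{|h|_2^2}{4C_A}-C\{1+w(m)+R\}.$$
Also $\hat\pi[e^{-\ell}]\le1/Z\le e^U$. By Jensen's inequality,
$$\frac{\hat\pi[|h|_2^2]}{4C_A}\le U+C\{1+\hat\pi[w]+R\}.$$
Taking expectations and using (A.2) completes the proof. ∎

The prior (3) satisfies the hypotheses of the lemma. Indeed, the number of heights is at most $w(m)$. For fixed $(l_j,q_j)$, summing the inverse binomial coefficient over all $\mathcal K_j$ gives $2^{l_j}+q_j-1\le2^{l_j+q_j}$. Therefore, for every $S$,
$$\sum_{\mathcal P}e^{-c(\mathcal P)}\le e^{-1}\Big\{\sum_{l\ge1,\,q\ge0}(2/e^2)^{l+q}\Big\}^{|S|}\le e^{-1}.$$
Since $\sum_{T\ge1}e^{-T}<1$ and the empty structure has $w=0$,
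$$1\le\sum_me^{-(1+C_*)w(m)}\le\sum_me^{-w(m)}\le\prod_{S\subseteq[p]}(1+p^{-|S|})\le e^{(1+1/p)^p}\le e^e. \tag{A.4}$$
We may thus take $a_0=C_*$ and $K_0=e^e$. Moreover, $-\log\pi\{m\}\le e+(1+C_*)w(m)$. The same bounds hold for the hard version.

### A.3 Construction of $\nu$

We need a multiscale approximation, proved in Section F.1.

**Lemma A.2.** *Let $g\in\mathcal H^\alpha_F$ be a $\mathbb P_{\mathbf X}$-identifiable function of $\mathbf x_S$, where $1\le d=|S|\le d_{\max}$ and $\eta\le\alpha\le1/\eta$. Put $\rho=\alpha/d$. Let $q=0$ if $\alpha\le\max\{1,d-\eta\}$, and $q=\underline\alpha$ otherwise. For every integer $J\ge0$, there are a set $\Lambda\subseteq\{\mathbf l\in\mathbb N^S:|\mathbf l|\le J\}$ and $\mathbb P_{\mathbf X}$-identifiable functions $g_{\mathbf l}\in\mathcal G_{\mathbf l,q}$ such that:*

- *(a) for each $u\ge 0$, at most $C(1+u)^d$ elements of $\Lambda$ have $|\mathbf l|=J-u$;*
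- *(b) the B-spline coefficients of $g_{\mathbf l}$ are bounded by $C2^{-\rho|\mathbf l|}$;*
- *(c) $\|g-\sum_{\mathbf l\in\Lambda}g_{\mathbf l}\|_\infty\le C2^{-\rho J}$.*

*The constant depends only on $(\eta,F,d_{\max})$.*

Apply the lemma to each $f_{0,S}$, taking the least $J=J_S$ with $2^{J}\ge nr_{n,S}^2$. Then
$$2^{J_S}\le2nr_{n,S}^2,\qquad2^{-\rho_SJ_S}\le r_{n,S}.$$
Write $g_{S,\mathbf l}$, $\mathbf l\in\Lambda_S$, for the resulting functions and $g$ for their total sum. They do not depend on the data. The approximation errors are identifiable, so (c) and the definition of $\kappa$ give
$$\mathbb E\|g-f_0\|_{2,n}^2\le C\kappa\sum_Sr_{n,S}^2. \tag{A.5}$$

**The structure.** To each pair $(S,\mathbf l)$ we attach a *block* of $2^{|S|}$ trees, one on each $W\subseteq S$. The tree on $W$ uses all the split functions of level $l_j$ and degree $q$, for each $j\in W$. Let $m_0$ consist of all these trees, in any fixed order.

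The binomial terms in $c(\mathcal P)$ vanish, so each tree of a block has size at most $C2^{|\mathbf l|}$. At most $2^{d_{\max}}K$ components are active. By (a),
$$w(m_0)\le CK\log p+C\sum_S\sum_{u\ge0}(1+u)^{d_{\max}}2^{J_S-u}\le Cn\epsilon_n^2. \tag{A.6}$$

**A change of variables.** In one coordinate, with $N=2^l+q$, the identity
$$\sum_{k=1}^N\gamma_kB_k=\beta_0+\sum_{k=1}^{N-1}\beta_k\Big(\Gamma_k-\int\Gamma_k\,d\mu_{n,j}\Big)$$
holds with
$$\beta_k=\gamma_k-\gamma_{k+1},\qquad\beta_0=\gamma_N+\sum_{k=1}^{N-1}\beta_k\int\Gamma_k\,d\mu_{n,j}=\sum_{k=1}^N\gamma_k\int B_k\,d\mu_{n,j}.$$
The map $\gamma\mapsto\beta$ is a composition of two triangular maps with unit diagonal, so its determinant is $\pm1$. Since $\beta_0$ is an average of the $\gamma_k$, we also have $|\beta|_\infty\le2|\gamma|_\infty$.

Now take tensor products over $j\in S$. The products that use a nonconstant factor exactly for $j\in W$ are the terms of the tree on $W$. Thus a block represents every function in $\mathcal G_{\mathbf l,q}$. The map from its
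$$N_{\mathbf l}=\prod_j(2^{l_j}+q)\le C2^{|\mathbf l|}$$
B-spline coefficients to its heights preserves volume and has supremum norm at most $2^{|S|}$. Both facts hold for every design.

**The heights and scales.** For a block with $u=J_S-|\mathbf l|$, put
$$\tau_{\mathbf l}=2^{-\rho_S|\mathbf l|},\qquad\delta_{\mathbf l}=2^{-\rho_SJ_S-u}.$$
Then $\tau_{\mathbf l}/\delta_{\mathbf l}=2^{(1+\rho_S)u}\ge1$.

Under $\nu$, the structure is $m_0$ and the blocks are independent. The scales in a block are independent and uniform on $[\tau_{\mathbf l}/2,\tau_{\mathbf l}]$. Independently of the scales, the B-spline coefficients of the block are those of $g_{S,\mathbf l}$ plus independent uniform variables on $[-\delta_{\mathbf l},\delta_{\mathbf l}]$.

### A.4 Verification of the bounds

Under $\nu$, the heights of a block have density $(2\delta_{\mathbf l})^{-N_{\mathbf l}}$. By (b), they are bounded by $C\tau_{\mathbf l}$. Their prior density given the scales is therefore at least $(C\tau_{\mathbf l})^{-N_{\mathbf l}}$.

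The half-Cauchy density exceeds $1/4$ on $(0,1]$. So the block contributes at most
$$N_{\mathbf l}\log(C\tau_{\mathbf l}/\delta_{\mathbf l})+2^{|S|}\log(8/\tau_{\mathbf l})\le C(1+u)2^{J_S-u}$$
to $\log(d\nu/d\pi)$. Summing by (a) and using (A.6), we obtain
$${\rm KL}(\nu,\pi)\le-\log\pi\{m_0\}+C\sum_S2^{J_S}\le Cn\epsilon_n^2.$$

Because B-splines are nonnegative and sum to one, each block differs from $g_{S,\mathbf l}$ by at most $\delta_{\mathbf l}$ everywhere. By (a), $\sum_{\mathbf l\in\Lambda_S}\delta_{\mathbf l}\le Cr_{n,S}$. Hence $\|f-f_0\|_\infty\le C\sum_Sr_{n,S}$ on the support of $\nu$. This is at most $\eta\xi$ if the constant in the proviso of the theorem is large enough, and then $\|f\|_\infty\le\xi$.

The perturbations of the blocks are independent and centered, so
$$\int\|f-f_0\|_{2,n}^2\,d\nu\le\|g-f_0\|_{2,n}^2+C\sum_Sr_{n,S}^2.$$
Apply Lemma A.1 and average over the design using (A.5). This gives
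$$\mathbb E\,\hat\pi\big[n\|f-f_0\|_{2,n}^2+w(m)\big]\le Cn\epsilon_n^2, \tag{A.7}$$
which is the first assertion. If all $\alpha_S\le\max\{1,|S|-\eta\}$, the construction uses only $q=0$, so it covers the hard version. The population bound is proved in the next section.

## B Bridging the empirical and population norms

**Lemma B.1.** *Let $V_m$ be countably many nonrandom linear spaces of bounded functions. Suppose that $\dim V_m\le D_m$, $D_m\ge1$ and $\sum_me^{-D_m}\le K_0$. There is a random variable $R\ge0$ with $\mathbb ER\le4K_0$ such that, for all $m$ and all $h,h'\in V_m$,*
$$\Big|\int hh'\,d(\mu_n-\mathbb P_{\mathbf X})\Big|\le8\|h'\|_\infty\big(\sqrt v\,\|h\|_{2,\mathbb P_{\mathbf X}}+v\|h\|_\infty\big),\qquad v=\frac{D_m+R}{n}. \tag{B.1}$$
*In particular,*
$$\big|\|h\|_{2,n}^2-\|h\|_{2,\mathbb P_{\mathbf X}}^2\big|\le\tfrac12\|h\|_{2,\mathbb P_{\mathbf X}}^2+40v\|h\|_\infty^2. \tag{B.2}$$

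*Proof.* Fix $m$ and $t\ge0$, and put $v=(D_m+t)/n$. Take $1/4$-nets of the unit balls of $V_m$ for the two norms $\sqrt v\|h\|_{2,\mathbb P_{\mathbf X}}+v\|h\|_\infty$ and $\|h'\|_\infty$. They form at most $81^{D_m}$ pairs.

For each pair, Bernstein's inequality bounds the left side of (B.1) by
$$\sqrt{12v}\,\|hh'\|_{2,\mathbb P_{\mathbf X}}+4v\|hh'\|_\infty\le4,$$
except with probability $2e^{-6nv}$. The supremum of the bilinear form over the two balls is at most twice its maximum over the nets. Hence (B.1) fails with probability at most $2e^{-D_m-t}$.

Let $R$ be the least integer $t\ge0$ that works for all $m$. A union bound gives $\mathbb ER\le4K_0$. Finally, (B.2) follows by taking $h'=h$. ∎

**Application to Sparse ANOVA-BART.** For each tree in $m$, take all products over $j\in S$ whose $j$th factor is either $1$ or one of the tree's split functions for covariate $j$. Let $V_m$ be spanned by these products, the constants and $f_0$. This space is nonrandom and contains $f-f_0$, and we may take $D_m=w(m)+2$. By (B.2),
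$$\|f-f_0\|_{2,\mathbb P_{\mathbf X}}^2\le2\|f-f_0\|_{2,n}^2+C\xi^2\{w(m)+2+R\}/n.$$
Together with (A.7), this completes the proof of Theorem 4.1. ∎

**Application to ANOVA-BART.** Let $p$ be fixed and the density bounded. The split values in (1) depend on the data, so we round them.

Except on an event of probability $O(n^{-2})$, any two observed values of the same covariate differ by more than $2n^{-4}$. Round each split value to the nearest multiple of $n^{-4}$. No tree changes on the product of the sets of observed values. The norm $\|f\|_\infty$ is also unchanged, since it is attained on that product both before and after rounding.

There are at most $(n^4+2)^{pT}$ rounded structures with $T$ trees. Define $V_m$ from the rounded splits as above. Lemma B.1 then applies with
$$D_m=C(1+T\log n). \tag{B.3}$$
For statements about empirical norms we may, and will, replace $f$ by its rounded version.

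## C Proof of Theorem 4.2

Let $\varphi\ne0$ be smooth and supported in $(0,1)$, with $|\varphi|\le1$ and $\varphi(1-y)=-\varphi(y)$. For an integer $r\ge1$, a set $S$ of size $d$ and $\mathbf k\in\{0,\dots,r-1\}^S$, put
$$\varphi_{S,\mathbf k}(\mathbf x)=\prod_{j\in S}\varphi(rx_j-k_j).$$
These functions are identifiable and orthogonal, and their squared norm is a constant times $r^{-d}$. For a set $\omega$ of pairs $(S,\mathbf k)$, let
$$f_\omega=a\sum_{(S,\mathbf k)\in\omega}\varphi_{S,\mathbf k},\qquad a^2=c_0\epsilon_n^2/K.$$

We choose a family $\Omega$ of such sets by the Varshamov–Gilbert lemma and its sparse form (Massart, 2007, Lemmas 4.7 and 4.10).

- **Case $\log p\le n^{d/(2\alpha+d)}$.** Take $r=\lceil n^{1/(2\alpha+d)}\rceil$ and fix $K$ sets $S$. There are at least $e^{cKr^d}$ subsets of the $Kr^d$ pairs whose symmetric differences have size at least $Kr^d/8$.
- **Case $\log p>n^{d/(2\alpha+d)}$.** Take $r=1$. For large $n$ we have $K\le n$, so $\binom pd/K\ge\sqrt p\ge4$. There are at least $e^{cK\log p}$ sets of $K$ pairs whose symmetric differences have size at least $K/2$.

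In both cases $\log|\Omega|\asymp n\epsilon_n^2$. For small $c_0$ and large $n$, $ar^\alpha$ is small, so every $f_\omega$ belongs to the class. For bounded $K$, also $\max_\omega\|f_\omega\|_\infty\to0$. Moreover, $\|f_\omega\|_2^2\le Ka^2$, and every difference $h=f_\omega-f_{\omega'}$ with $\omega\neq\omega'$ has $\|h\|_2^2\ge cKa^2$.

We next transfer this separation to the empirical norm. Let $\sigma_j$ be independent random signs, and reflect $X_j$ within its interval of length $1/r$ when $\sigma_j=-1$. This preserves the law of $\mathbf X$ and turns $h(\mathbf X)$ into $\sum_Sh_S(\mathbf X)\prod_{j\in S}\sigma_j$.

Bonami's (1970) inequality bounds the fourth moment of a polynomial of degree $d$ in independent signs by $9^d$ times its squared second moment. Since $h$ has at most $2K$ components, each bounded by $a$,
$$\mathbb Eh(\mathbf X)^4\le9^d(2Ka^2)^2\le C\|h\|_2^4.$$
The inequality $e^{-x}\le1-x+x^2/2$ for $x\ge0$ and Chernoff's method give
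$$\mathbb P\{\|h\|_{2,n}^2\le\|h\|_2^2/2\}\le\exp\Big\{-\frac{n\|h\|_2^4}{8\,\mathbb Eh(\mathbf X)^4}\Big\}\le e^{-cn}.$$
Since $\log|\Omega|=o(n)$, all pairs have squared empirical distance at least $cKa^2$ with probability tending to one.

The Kullback–Leibler divergence of the sample under $f_\omega$ from the sample under the zero function is at most $C_Ac_0n\epsilon_n^2/2$. For small $c_0$, Fano's inequality shows that every estimator of $\omega$ has average error probability at least $1/2$. Apply this to the $f_\omega$ nearest to $\hat f$, in either norm. Under some $f_\omega$, the squared loss of $\hat f$ is then at least $cKa^2$ with probability $1/2-o(1)$. ∎

## D Proofs of Theorems 4.3 and 4.4

In this section, constants may depend on all the quantities that are fixed in the theorem being proved.

### D.1 Upper bound

A *step function of size $k$* is a sum of at most $k$ terms $b\prod_{j\in W}\mathbb I(x_j\le s_j)$ with $|b|\le C$. The following lemma is proved in Section F.2.

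**Lemma D.1.** *Let $g\in\mathcal H^\alpha_F$ on $[0,1]^d$ with $\alpha>d$. For every $k\ge2$ there is a step function $g_k$ of size $Ck$ such that*
$$\|g-g_k\|_2\le Ck^{-1}(\log k)^{(d-1)/2}.$$
*Moreover, $\|g-g_k\|_\infty\to0$ as $k\to\infty$, uniformly in $g$.*

For $S\in\mathbb S$ let $k_S=\lceil n\bar r_n^2(\alpha_S,|S|)/\log n\rceil$. If $\alpha_S>|S|$, apply Lemma D.1 with $k=k_S$. Otherwise apply Lemma A.2 with $2^J\asymp k_S$ and $q=0$, decreasing $\eta$ if necessary. By (a) and (b), this also gives a step function of size $O(k_S)$.

In both cases the $L^2$ error is $O(\bar r_n(\alpha_S,|S|))$. Summing over $S$ gives a nonrandom step function $g$ of size $O(k_n)$ with
$$\|g-f_0\|_2\le C\bar\epsilon_n,\qquad\|g-f_0\|_\infty=o(1).$$

We convert $g$ into an ensemble of the form (1). Write each indicator as its centered version plus $\mu_{n,j}[0,s_j]$, and expand the products. Drop the terms containing a centered factor with $\mu_{n,j}[0,s_j]\in\{0,1\}$, since they vanish at the observed values. Move every other split to the point of $\mathcal A_j$ that divides the observations in the same way.

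The constant terms add up to $c_n=\int g\,d\mu_n^{\rm ind}$. The other terms form an ensemble $\tilde g$ of $k'=O(k_n)$ trees with bounded heights. For large $n$, $k'\le\min(n,T_{\max})$. On the product of the sets of observed values, $\tilde g=g-c_n$. Hence $\|\tilde g\|_\infty\le\|g\|_\infty+|c_n|$.

Now $c_n=n^{-p}\sum_{i_1,\dots,i_p}g(X_{i_1,1},\dots,X_{i_p,p})$. Its mean is
$$\int g\,d\mathbb P^{\rm ind}+O(1/n)=O(\bar\epsilon_n),$$
because $\int f_0\,d\mathbb P^{\rm ind}=0$ and $\mathbb P^{\rm ind}$ has a bounded density. Changing one observation changes $c_n$ by $O(1/n)$, so its variance is $O(1/n)$ by the Efron–Stein inequality. Thus $\mathbb Ec_n^2=O(\bar\epsilon_n^2)$ and $\mathbb P(|c_n|>\eta\xi/2)=O(1/n)$.

We choose $\nu$ according to the design.

- If $|c_n|\le\eta\xi/2$, keep the structure of $\tilde g$ and perturb its heights independently and uniformly within $\pm n^{-p-2}$. Each factor in (1) is bounded by $n$, so $\|f-\tilde g\|_\infty\le1/n$ and $\|f\|_\infty\le\xi$ for large $n$. The structure has prior mass at least $c(cn^{-C_*-p})^{k'}$, and each height has density ratio at most $Cn^{p+2}$. Hence ${\rm KL}(\nu,\pi)\le Ck_n\log n$.
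- Otherwise let $\nu$ be the point mass at $T=0$. The bound in Lemma A.1 is then $O(n)$, on an event of probability $O(1/n)$.

There are at most $n^p$ pairs $(S_t,\mathbf s_t)$. So Lemma A.1 applies for $n\ge3$ with $w(m)=T(1+p\log n)$ and $a_0=C_*/(4p)$. Averaging over the design gives
$$\mathbb E\,\hat\pi\big[n\|f-f_0\|_{2,n}^2+T\log n\big]\le Cn\bar\epsilon_n^2. \tag{D.1}$$
This proves Theorem 4.3(i). ∎

### D.2 A lower bound on the approximation error

We use the orthogonal function method of Roth (1954). Fix $S_0$ of size $d$ and a dyadic cube $Q\subseteq[0,1]^{S_0}$. For $\mathbf l\in\mathbb N_0^{S_0}$, let $\mathcal R_{\mathbf l}$ be the partition obtained by cutting side $j$ of $Q$ into $2^{l_j}$ equal parts.

For a box $I$ with volume $|I|$, let $\psi_I$ be its Haar function. This is the product over $j\in S_0$ of the functions equal to $-1$ on the left half of side $j$, to $1$ on its right half, and to zero elsewhere. Haar functions of distinct dyadic boxes are orthogonal.

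Let $T'$ be the number of trees in (1) with $S_t\supseteq S_0$.

**Lemma D.2.** *Let $\mathcal L$ be a nonempty set of vectors with $|\mathbf l|=J$. Suppose that $|\int f_0\psi_I\,d\mathbf x|\ge b|I|$ for all $I\in\mathcal R_{\mathbf l}$ and $\mathbf l\in\mathcal L$. If $T'\le2^{J-1}$, there is a function $H$, depending on $f$ only through its structure, such that*
$$\|H\|_2\le1,\qquad\|H\|_\infty\le|\mathcal L|^{1/2},\qquad\int(f_0-f)H\,d\mathbf x\ge\tfrac12b|Q||\mathcal L|^{1/2}.$$

*Proof.* Call $I$ empty if its interior contains none of the $T'$ points $(s_{t,j})_{j\in S_0}$. At least half of the boxes in each $\mathcal R_{\mathbf l}$ are empty.

If $I$ is empty, then for each tree there is $j\in S_0$ such that the tree is constant in $x_j$ on the interior of side $j$ of $I$. Thus $\int f\psi_I\,d\mathbf x=0$. The function
$$H=|\mathcal L|^{-1/2}\sum_{\mathbf l\in\mathcal L}\ \sum_{I\in\mathcal R_{\mathbf l}\text{ empty}}{\rm sign}\Big(\int f_0\psi_I\,d\mathbf x\Big)\psi_I$$
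has all three properties. ∎

### D.3 Oscillating functions and proof of Theorem 4.4

Let $i$ be the largest integer with $2^{i(2\alpha+d)}\le n/\log(np)$. Put $a=c_02^{-i\alpha}$ and $k=2^{id-1}$. Then $na^2\to\infty$ and $na^2\le Cc_0^2k\log(np)$.

Let $\chi$ be smooth and $1$-periodic, with $|\chi|\le1/2$ and $\int_{1/2}^1\chi\ne\int_0^{1/2}\chi$. Define
$$f_0(\mathbf x)=a\prod_{j\in S_0}\{\chi(2^ix_j)-\mathbb E\chi(2^iX_j)\}.$$
This function is identifiable and bounded by $a$, and it lies in $\mathcal H^\alpha_F$ for small $c_0$. Lemma D.2 applies with $Q=[0,1]^{S_0}$, $\mathcal L=\{(i,\dots,i)\}$ and $b=ca$. So $T'\le k$ implies
$$\|f-f_0\|_2\ge\int(f_0-f)H\,d\mathbf x\ge ca. \tag{D.2}$$

Since $\omega_j\le\alpha_{\rm split}^{j-1}/(1-\alpha_{\rm split})$, the prior mean of $|S_t|$ is bounded uniformly in $p$. By symmetry, $\theta:=\pi\{S_t\supseteq S_0\}\le C/p$. With $z=n^{-C_*}$, a union bound gives, for large $n$,
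$$\pi\{T'\ge k\}\le\sum_{t\ge k}z^t\binom tk\theta^k=\frac{(z\theta)^k}{(1-z)^{k+1}}\le e^{-c_1k\log(np)}, \tag{D.3}$$
where $c_1>0$ does not depend on $c_0$.

By (A.1) and Chebyshev's inequality, with probability tending to one,
$$Z\ge\pi\{T=0\}e^{\ell(0)}\ge\tfrac12e^{-C_Ana^2}.$$
Since $\mathbb Ee^{\ell(f)}=1$ given the design,
$$\mathbb E\,\hat\pi\{T'\ge k\}\le o(1)+2\exp\{C_Ana^2-c_1k\log(np)\}.$$
This tends to zero for small $c_0$. Together with (D.2), it proves Theorem 4.4. ∎

For fixed $p$, the same calculation with $\theta=1$ gives $\mathbb E\,\hat\pi\{T\ge k\}\to0$. This conclusion does not require a uniform design.

### D.4 Smooth functions

Let $f_0$ be fixed. Suppose that $f_{0,S_0}\ne0$, that $\alpha_{S_0}>d=|S_0|$, that no other nonzero component contains $S_0$, and that $\bar\epsilon_n=n^{-1/3}(\log n)^{(d+1)/6}$.

The continuous derivative $\prod_{j\in S_0}\partial_jf_{0,S_0}$ is not identically zero. Otherwise all mixed differences of $f_{0,S_0}$ would vanish, and averaging them would give
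$$f_{0,S_0}=\prod_{j\in S_0}({\rm Id}-E_j)f_{0,S_0}=0.$$
So this derivative has constant sign and is bounded away from zero on some dyadic cube $Q$. The other components are orthogonal to every $\psi_I$. By the fundamental theorem of calculus, $|\int f_0\psi_I\,d\mathbf x|\ge c|I|^2$ for all boxes $I\subseteq Q$.

Fix $B\ge1$. By (D.1), $\mathbb E\,\hat\pi\{T>Bk_n\}\le C/B$. Let $J$ be the least integer with $2^{J-1}\ge Bk_n$, and let $\mathcal L$ contain all vectors with $|\mathbf l|=J$. Then
$$|\mathcal L|=\binom{J+d-1}{d-1}\asymp(\log n)^{d-1}.$$
For $T\le Bk_n$, Lemma D.2 with $b=c|Q|2^{-J}$ gives
$$\int(f_0-f)H\,d\mathbf x\ge c_Bk_n^{-1}(\log n)^{(d-1)/2}=c_B\bar\epsilon_n. \tag{D.4}$$

### D.5 Proof of Theorem 4.3(ii)

Choose $S_0$ attaining the maximum in $\bar\epsilon_n$ for all large $n$, and put $d=|S_0|$. If $\alpha_{S_0}\le d$, take $f_0$ from Section D.3. Otherwise take a small multiple of $\prod_{j\in S_0}(x_j-\mathbb EX_j)$ and use Section D.4. For the last assertion of the theorem, apply Section D.4 to the given $f_0$.

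In each case, outside a set of expected posterior mass $C/B+o(1)$, we have $T\le C_Bk_n$, and Lemma D.2 applied to the rounded ensemble gives
$$\int hH\,d\mathbf x\ge c_B\bar\epsilon_n,\qquad h=f_0-f.$$
Put $H'=H/p_{\mathbf X}$. By (R.3), $\|H'\|_{2,\mathbb P_{\mathbf X}}\le C$ and $\|H'\|_\infty\le C_B(\log n)^{(d-1)/2}$.

The function $H'$ is determined by the rounded structure, so we may add it to $V_m$ in Lemma B.1. By (B.3), $v\le C_B\bar\epsilon_n^2$ on the event $\{R\le n\bar\epsilon_n^2\}$, whose probability tends to one. On this event, (B.2) gives $\|H'\|_{2,n}\le C$ for large $n$.

Suppose that $\|h\|_{2,n}\le\bar\epsilon_n$. Since $\|h\|_\infty\le2\xi$, (B.2) gives $\|h\|_{2,\mathbb P_{\mathbf X}}\le C_B\bar\epsilon_n$. Then (B.1) yields
$$C\|h\|_{2,n}\ge\int hH'\,d\mu_n\ge c_B\bar\epsilon_n-C_B(\log n)^{(d-1)/2}\bar\epsilon_n^2\ge\tfrac12c_B\bar\epsilon_n$$
for large $n$. Hence, for every $b_n\to0$,
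$$\limsup_n\mathbb E\,\hat\pi\{\|f-f_0\|_{2,n}\le b_n\bar\epsilon_n\}\le C/B.$$
Letting $B\to\infty$ completes the proof. ∎

## E Proof of Theorem 4.5

Let $\Pi_S=\prod_{j\in S}({\rm Id}-E_j)\prod_{j\notin S}E_j$, and define $\hat\Pi_S$ in the same way from the $\hat E_j$. Identifiability gives $f_{0,S}=\Pi_Sf_0$ and $f_S=\hat\Pi_Sf$. Both operators have supremum norm at most $2^p$.

For ANOVA-BART we use the rounded ensemble. The exceptional event contributes $O(n^{-2})$, because all components are bounded. For either prior, apply Lemma B.1 to the spaces $V_m+\Pi_SV_m$, with $D_m$ doubled.

The operator $\Pi_S$ is an orthogonal projection in $L^2(\mathbb P^{\rm ind})$. By (R.3), it is therefore bounded on $L^2(\mathbb P_{\mathbf X})$. Two applications of (B.2) give
$$\|\Pi_S(f-f_0)\|_{2,n}^2\le C\|f-f_0\|_{2,\mathbb P_{\mathbf X}}^2+Cv\le C\|f-f_0\|_{2,n}^2+Cv.$$

With the other coordinates fixed, $x_j\mapsto f(\mathbf x)$ belongs to $V_m$ and is bounded by $\xi$. Taking $h'=1$ in (B.1) gives
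$$\|(\hat E_j-E_j)f\|_\infty\le\min\{2\xi,\,8\xi(\sqrt v+v)\}\le16\xi\sqrt v.$$
Operators acting on different coordinates commute. Replacing $E_j$ by $\hat E_j$ one coordinate at a time therefore shows that $\|\hat\Pi_Sf-\Pi_Sf\|_\infty\le C\sqrt v$. Thus
$$\|f_S-f_{0,S}\|_{2,n}^2\le C\|f-f_0\|_{2,n}^2+Cv.$$
Take expectations and use (A.7) or (D.1). ∎

## F Proofs of the approximation lemmas

### F.1 Proof of Lemma A.2

**Hard splits.** Suppose that $\alpha\le\max\{1,d-\eta\}$, so that $\rho\le1$. We use a Haar expansion on an index set of the optimized sparse grid type (Griebel and Knapek, 2000).

Let $E_{j,l}$ average the $j$th argument over the dyadic interval of level $l$ containing it. The average is taken under $\mathbb P_j$ conditioned on the interval, or uniformly if the interval has probability zero. Then $E_{j,0}=E_j$ and $E_jE_{j,l}=E_j$. Put
$$g_{\mathbf l}=\prod_{j\in S}(E_{j,l_j}-E_{j,l_j-1})\,g.$$
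This function is identifiable and belongs to $\mathcal G_{\mathbf l,0}$. Since $g$ is identifiable and uniformly continuous,
$$\sum_{\mathbf l\in[L]^S}g_{\mathbf l}=\prod_jE_{j,L}\,g\to g\quad\text{uniformly as }L\to\infty.$$

Order the coordinates so that $l_1\ge\dots\ge l_d$. Each value of $g_{\mathbf l}$ is an average of mixed differences of $g$ with increments at most $2^{1-l_j}$. Use the fundamental theorem of calculus in the first $\underline\alpha$ coordinates, the Hölder condition in the next one, and the triangle inequality in the rest. This gives
$$\|g_{\mathbf l}\|_\infty\le2^dF\,2^{-\phi(\mathbf l)},\qquad\phi(\mathbf l)=l_1+\dots+l_{\underline\alpha}+(\alpha-\underline\alpha)l_{\underline\alpha+1}.$$
Let ${\rm osc}(\mathbf l)=\max_jl_j-\min_jl_j$ and $\zeta=\eta/(2d)$. Summation by parts gives
$$\phi(\mathbf l)-\rho|\mathbf l|=\sum_{i=1}^{d-1}\Big\{\min(i,\alpha)-\frac{i\alpha}{d}\Big\}(l_i-l_{i+1})\ge2\zeta\,{\rm osc}(\mathbf l). \tag{F.1}$$
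Indeed, for $d\ge2$ each coefficient is at least $\eta/d$, and for $d=1$ both sides vanish. This proves (b) and the absolute convergence of the expansion.

Set
$$\Lambda=\{\mathbf l:|\mathbf l|+\zeta\,{\rm osc}(\mathbf l)\le J\}.$$
Write $\mathbf l=i\mathbf 1+\mathbf v$ with $\min_jv_j=0$, so that ${\rm osc}(\mathbf l)=\max_jv_j$. If $\mathbf l\in\Lambda$ and $|\mathbf l|=J-u$, then $\max_jv_j\le u/\zeta$, and $\mathbf v$ determines $\mathbf l$. This proves (a).

By (F.1) and $\rho\le1$,
$$\phi(\mathbf l)\ge\rho\{|\mathbf l|+\zeta\,{\rm osc}(\mathbf l)\}+\zeta\,{\rm osc}(\mathbf l).$$
Summing first over $i$ and then over $\mathbf v$ gives
$$\sum_{\mathbf l\notin\Lambda}2^{-\phi(\mathbf l)}\le\frac{2^{-\rho J}}{1-2^{-\alpha}}\sum_{\mathbf v}2^{-\zeta\max_jv_j}\le C2^{-\rho J},$$
which proves (c).

**Soft splits.** Now let $q=\underline\alpha$. We use the standard spline quasi-interpolant (Schumaker, 2007, Chapters 4 and 12). It is a linear projection $Q_i$ onto $\mathcal G_{i\mathbf 1,q}$. Each B-spline coefficient of $Q_ih$ is at most $C_{q,d}$ times the supremum of $|h|$ on the support of that B-spline.

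Subtracting local Taylor polynomials gives $\|g-Q_ig\|_\infty\le C2^{-i\alpha}$. Put $\tilde g_0=0$ and
$$\tilde g_i=\prod_{j\in S}({\rm Id}-E_j)\,Q_ig,\qquad i\ge1.$$
The centering operator preserves the spline space, fixes $g$ and has supremum norm at most $2^d$. Hence $\|g-\tilde g_i\|_\infty\le C2^{-i\alpha}$ for all $i\ge0$.

Take $\Lambda=\{i\mathbf 1:1\le i\le J/d\}$ and $g_{i\mathbf 1}=\tilde g_i-\tilde g_{i-1}$. This function lies in $\mathcal G_{i\mathbf 1,q}$ because the spaces are nested. Properties (a) and (c) are immediate. Property (b) follows from the coefficient bound applied to $g_{i\mathbf 1}=Q_ig_{i\mathbf 1}$. ∎

### F.2 Proof of Lemma D.1

We use the following theorem of Roth (1980), which is elementary for $d=1$. For all $d,N\ge1$ there are points $\mathbf z_1,\dots,\mathbf z_N\in[0,1)^d$ such that
$$\Delta_N(\mathbf v)=\frac1N\sum_{t=1}^N\prod_j\mathbb I(z_{t,j}<v_j)-\prod_jv_j$$
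satisfies $\|\Delta_N\|_2\le C_dN^{-1}(\log2N)^{(d-1)/2}$.

Every weak limit of the empirical distributions of these point sets is then uniform. Since the limiting distribution function is continuous, $\|\Delta_N\|_\infty\to0$.

**Polynomials.** Let $G_0=1$ and $G_a(y)=\{(1+y)^a-1\}/(2^a-1)$ for $a\ge1$. The products
$$G_{\mathbf a}(\mathbf y)=\prod_jG_{a_j}(y_j),\qquad\mathbf a\in\{0,\dots,\underline\alpha\}^d,$$
form a basis of the polynomials of degree at most $\underline\alpha$ in each variable. The constant needs no approximation.

For $\mathbf a\ne\mathbf 0$, apply Roth's theorem in the coordinates $W=\{j:a_j\ge1\}$ and set
$$G_{\mathbf a,N}(\mathbf y)=\frac1N\sum_{t=1}^N\prod_{j\in W}\mathbb I\{z_{t,j}<G_{a_j}(y_j)\}.$$
For $a\ge1$, $G_a$ is an increasing bijection of $[0,1]$ with derivative bounded away from zero. So $G_{\mathbf a,N}$ is an average of $N$ indicators of boxes. A change of variables gives
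$$\|G_{\mathbf a,N}-G_{\mathbf a}\|_2\le CN^{-1}(\log2N)^{(d-1)/2},\qquad\|G_{\mathbf a,N}-G_{\mathbf a}\|_\infty\le\gamma_N,$$
where $\gamma_N\le1$ and $\gamma_N\to0$.

**General functions.** Let $P_i$ equal, on each dyadic cube of level $i$, the Taylor polynomial of $g$ of degree $\underline\alpha$ at the center of the cube. Put $P_{-1}=0$. Then $\|g-P_i\|_\infty\le C2^{-i\alpha}$. On each cube of level $i$, rescaled to $[0,1]^d$, the polynomial $P_i-P_{i-1}$ has coefficients $O(2^{-i\alpha})$ in the basis $G_{\mathbf a}$.

Put $\vartheta=(\alpha+d)/2$, and let $L$ be the largest integer with $2^{L\vartheta}\le k$. In
$$P_L=\sum_{i=0}^L(P_i-P_{i-1}),$$
replace each nonconstant $G_{\mathbf a}$ at level $i$ by $G_{\mathbf a,N_i}$, where $N_i=\lceil k2^{-i\vartheta}\rceil$. Call the result $g_k$.

Each box indicator is a signed sum of at most $2^d$ products $\prod_j\mathbb I(x_j\le s_j)$. Since $\vartheta>d$, $g_k$ is a step function of size at most $C\sum_{i\le L}2^{id}N_i\le Ck$. Since $\vartheta<\alpha$,
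$$\|g-g_k\|_2\le C2^{-L\alpha}+\frac{C(\log2k)^{(d-1)/2}}{k}\sum_{i\le L}2^{-i(\alpha-\vartheta)}\le\frac{C(\log k)^{(d-1)/2}}{k}.$$
Finally, $\|g-g_k\|_\infty\le C/k+C\sum_{i\le L}2^{-i\alpha}\gamma_{N_i}$, which tends to zero by dominated convergence. ∎
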